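# A short proof of facial reduction in partially finite convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewis showed how to obtain Lagrange multipliers for a convex program with finitely many linear constraints by restricting it to a face: the smallest closed face of the closure of the objective's domain that contains the feasible region. His theorem assumes that the domain meets this face in a dense subset and that the feasible region has nonempty quasi relative interior. We give a direct proof from finite-dimensional separation and Farkas' lemma. It keeps the density assumption and replaces the second assumption by consistency. The lattice version, for a dense saturated subset of the positive cone containing zero as domain, follows by truncation and holds in every normed lattice.

*AMS Subject Classification:* Primary 90C48, 49K27; secondary 46B42, 52A41

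*Keywords:* Facial reduction; Lagrange multiplier; Closed face; Normed lattice; Partially finite convex program

## 1. Introduction

Let $X$ be a real topological vector space, let $f:X\to(-\infty,+\infty]$ be convex, and let $A:X\to\mathbb R^n$ be a continuous linear map. Given $b\in\mathbb R^n$ and a polyhedral cone $K\subset\mathbb R^n$, we study the program

$$
\text{(P)}\qquad\begin{cases}\inf & f(x)\\ \text{subject to} & Ax-b\in K .\end{cases}
$$

Its feasible region is $D=\{x\in\operatorname{dom}f\mid Ax-b\in K\}$, where $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$. We call (P) *consistent* if $D\neq\emptyset$.

An optimal solution of (P) need not have a Lagrange multiplier. The facial reduction of Borwein and Wolkowicz [2] recovers one by shrinking the set over which the Lagrangian is minimized. Related reductions for approximation in Hilbert space appear in [3, 4]. Lewis [7] takes this set to be the smallest closed face $E$ of $\operatorname{cl}\operatorname{dom}f$ containing $D$. For $X$ locally convex and $f$ closed, his main theorem [7, Theorem 3.5] gives a constraint qualification on $E$, and hence a multiplier rule, provided that

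(i) $D$ has nonempty quasi relative interior, and

(ii) $E\cap\operatorname{dom}f$ is dense in $E$.

He verifies both conditions when $X$ is a separable, order complete Banach lattice, (P) is consistent, and $\operatorname{dom}f$ is a dense saturated subset of the positive cone containing $0$ [7, Theorem 3.9].

The proof in [7] chooses a quasi relative interior point of $D$ and shows that it is also one for $E$. It then quotes two results of Borwein and Lewis [1], on linear images of such points and on the existence of multipliers. The lattice theorem further requires an existence theorem for quasi relative interior points, its extension to domains that are not closed, and the theory of band projections.

We prove both theorems without any of these tools. We separate inside the subspace of $\mathbb R^n$ spanned by $AE-b$. There, a separating functional giving no weight to the objective would cut out a smaller closed face containing $D$, which is impossible. No special feasible point has to be found, so (i) reduces to consistency, and neither local convexity nor closedness of $f$ is needed. In the lattice case, (ii) follows by replacing an approximating sequence $x_j\to x$ with $x_j\wedge x$. This removes separability, norm completeness and order completeness.

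The individual devices are known. Cutting a face by a supporting hyperplane is the basic step of [2], and our Proposition 2.1 isolates the form in which it is used in [7, Theorems 2.5 and 2.7]. Attaching a weight to the objective goes back to John [6]. Intersecting a polyhedron with an affine hull before separating is the idea behind Theorem 20.2 in [10]. The "essential multipliers" of Tan, discussed in [8], are likewise found in a subspace, namely the range of $A$, and Scott [12] removes qualification conditions by restricting to a suitable flat. Truncation is routine in lattice theory. Our contribution is to combine these devices into a direct proof. For a different approach to faces in topological vector spaces, through another generalized interior, see [5].

## 2. Faces

A *face* of a convex set $C\subset X$ is a convex subset $F$ of $C$ that contains $x,y\in C$ whenever it contains $sx+(1-s)y$ for some $s\in(0,1)$. If $C$ is closed and $D\subset C$, the intersection of all closed faces of $C$ containing $D$ is again a closed face. As in [7], we write it $\operatorname{CF}(C,D)$.

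**Proposition 2.1.** *Let $C\subset X$ be closed and convex, let $D\subset C$, and put $E=\operatorname{CF}(C,D)$. If a continuous affine function $h:X\to\mathbb R$ is nonnegative on $E$ and zero on $D$, then it is zero on $E$.*

**Proof.** The set $F=\{x\in E\mid h(x)=0\}$ is closed and convex, and contains $D$. Suppose $sx+(1-s)y\in F$, with $x,y\in C$ and $0<s<1$. Then $x,y\in E$, so $h(x)$ and $h(y)$ are nonnegative. Their weighted average is zero, so $x,y\in F$. Thus $F$ is a closed face of $C$, and minimality gives $F=E$. □

The rest of this section is needed only for the lattice theorem. In a normed lattice the lattice operations are continuous and the positive cone $X_+$ is closed [11, Proposition II.5.2]. We write $[x,y]=\{z\mid x\le z\le y\}$, and call a set *saturated* if it contains $[x,y]$ whenever it contains $x$ and $y$. An *ideal* is a subspace $I$ such that $x\in I$ and $|y|\le|x|$ imply $y\in I$. The smallest ideal containing $D$ is denoted by $I(D)$. The next result is essentially formula (2.1) of [7], which we prove directly.

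**Proposition 2.2.** *Let $X$ be a normed lattice, let $D\subset X_+$ be nonempty and convex, and put $E=X_+\cap\operatorname{cl}I(D)$. Then $[0,x]\subset E$ for every $x\in E$, and $E=\operatorname{CF}(X_+,D)$.*

**Proof.** We have

$$
I(D)=\{x\mid |x|\le td\text{ for some }t>1,\ d\in D\},
$$

because convexity of $D$ makes the right side an ideal, and it lies in every ideal containing $D$.

Fix $x\in E$ and choose $x_j\in I(D)$ with $x_j\to x$. Replacing $x_j$ by $|x_j|$, we may assume $0\le x_j\le t_jd_j$ with $t_j>1$ and $d_j\in D$. If $0\le y\le x$, then $y\wedge x_j\in I(D)$ and $y\wedge x_j\to y$. Hence $[0,x]\subset E$. As $E$ is a closed convex cone, this property makes it a closed face of $X_+$, and it contains $D$.

If $F$ is any closed face of $X_+$ containing $D$, the identity

$$
d_j=\frac1{t_j}\,x_j+\Bigl(1-\frac1{t_j}\Bigr)\frac{t_jd_j-x_j}{t_j-1}
$$

shows that $x_j\in F$. Therefore $x\in F$, and so $E\subset F$. □

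## 3. Facial reduction

We return to (P), under the assumptions in the first paragraph of Section 1. Write $K^\circ=\{\lambda\mid\lambda^Tk\le0\text{ for all }k\in K\}$. For a convex set $E\supset D$, the reduced optimality conditions on a feasible point $x_0$ and a vector $\lambda\in\mathbb R^n$ are

$$
\begin{aligned}
&(\mathrm A) && \lambda\in K^\circ,\\
&(\mathrm B_E) && x_0\text{ minimizes }f(x)+\lambda^TAx\text{ over }x\in E,\\
&(\mathrm C) && \lambda^T(Ax_0-b)=0.
\end{aligned}
$$

The reduced constraint qualification is

$$
(\mathrm{CQ}_E)\qquad \operatorname{ri}\bigl(A(E\cap\operatorname{dom}f)\bigr)\cap(b+K)\neq\emptyset .
$$

We use three elementary finite-dimensional facts.

- **Separation** [10, Theorem 11.3]. If a nonempty convex subset $U$ of a Euclidean space omits the origin, some nonzero vector of that space has nonnegative inner product with every point of $U$.
- **Relative interiors** [10, Theorems 6.2 and 6.3]. The relative interior $\operatorname{ri}U$ of a convex set $U\subset\mathbb R^n$ is a convex, dense subset of $U$.
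- **Farkas' lemma** [10, Corollary 22.3.1]. If the inequalities $c_1^Ty\le0,\dots,c_m^Ty\le0$ imply $\lambda^Ty\le0$, then $\lambda$ is a nonnegative combination of the $c_i$.

Applied to inequalities defining $K$ and a subspace $L\subset\mathbb R^n$, Farkas' lemma gives

$$
(K\cap L)^\circ=K^\circ+L^\perp. \tag{3.1}
$$

**Theorem 3.1.** *Suppose (P) is consistent. Let $E=\operatorname{CF}(\operatorname{cl}\operatorname{dom}f,D)$, and suppose $E\cap\operatorname{dom}f$ is dense in $E$. Then:*

(a) *Condition $(\mathrm{CQ}_E)$ holds.*

(b) *If the value $v$ of (P) is finite, there exists $\lambda\in K^\circ$ such that*

$$
f(x)+\lambda^T(Ax-b)\ge v\qquad\text{for all }x\in E. \tag{3.2}
$$

(c) *A feasible $x_0$ is optimal if and only if some $\lambda$ satisfies $(\mathrm A)$, $(\mathrm B_E)$ and $(\mathrm C)$.*

**Proof.** Put

$$
G=E\cap\operatorname{dom}f,\qquad L=\operatorname{span}(AE-b),\qquad K_0=K\cap L .
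$$

Then $D\subset G$ and $AD-b\subset K_0$. We first show:

$$
\text{if }\mu\in L\text{ and }\mu^T(Ax-b-k)\ge0\text{ for all }x\in G,\ k\in K_0,\text{ then }\mu=0. \tag{3.3}
$$

Let $h(x)=\mu^T(Ax-b)$. Taking $k=0$ gives $h\ge0$ on $G$, and hence on $E$ by density. For $x\in D$, taking $k=2(Ax-b)$ gives $h(x)\le0$. By Proposition 2.1, $h$ vanishes on $E$. Thus $\mu\in L\cap L^\perp=\{0\}$.

(a) The set $\operatorname{ri}(AG)-b-K_0$ is a nonempty convex subset of $L$, dense in $AG-b-K_0$. If it omitted the origin, separation in $L$ would contradict (3.3). So it contains the origin, which gives $(\mathrm{CQ}_E)$.

(b) Consider the nonempty convex set

$$
\{(Ax-b-k,\ r-v)\mid x\in G,\ k\in K_0,\ r>f(x)\}\subset L\times\mathbb R .
$$

It omits the origin, since no feasible $x$ has $f(x)<v$. Separation gives a nonzero $(\mu,\alpha)\in L\times\mathbb R$ with

$$
\mu^T(Ax-b-k)+\alpha(r-v)\ge0\qquad(x\in G,\ k\in K_0,\ r>f(x)).
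$$

Letting $r\to+\infty$ shows that $\alpha\ge0$, and (3.3) excludes $\alpha=0$. Rescale so that $\alpha=1$ and let $r\downarrow f(x)$ to obtain

$$
f(x)+\mu^T(Ax-b)\ge v+\mu^Tk\qquad(x\in G,\ k\in K_0). \tag{3.4}
$$

In particular $\mu^Tk$ is bounded above on the cone $K_0$, so $\mu\in K_0^\circ$. By (3.1) there is $\lambda\in K^\circ$ with $\lambda-\mu\in L^\perp$, whence $\lambda^T(Ax-b)=\mu^T(Ax-b)$ on $E$. Setting $k=0$ in (3.4) now proves (3.2) on $G$. On $E\setminus G$ the left side of (3.2) is $+\infty$.

(c) If $x_0$ is optimal, take $\lambda$ from (b), with $v=f(x_0)$. Then (A) holds, so $\lambda^T(Ax_0-b)\le0$. Putting $x=x_0$ in (3.2) gives the reverse inequality. Hence (C) holds, and (3.2) becomes $(\mathrm B_E)$. Conversely, if the three conditions hold, then every $x\in D\subset E$ satisfies

$$
f(x)\ge f(x)+\lambda^T(Ax-b)\ge f(x_0)+\lambda^T(Ax_0-b)=f(x_0).\qquad\square
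$$

A set with nonempty quasi relative interior is nonempty, so parts (a) and (c) contain Theorem 3.5 of [7]. Part (b) supplies a multiplier even when the finite infimum in (P) is not attained. We also obtain Corollary 3.6 of [7] without its separability assumptions.

**Corollary 3.2.** *If (P) is consistent and $\operatorname{dom}f$ is closed, then conclusions (a)–(c) of Theorem 3.1 hold with $E=\operatorname{CF}(\operatorname{dom}f,D)$.*

**Proof.** In this case $E\cap\operatorname{dom}f=E$. □

The next result contains Theorem 3.9 of [7].

**Theorem 3.3.** *Let $X$ be a normed lattice. Suppose (P) is consistent, $0\in\operatorname{dom}f\subset X_+$, and $\operatorname{dom}f$ is saturated and dense in $X_+$. Then conclusions (a)–(c) of Theorem 3.1 hold with $E=X_+\cap\operatorname{cl}I(D)$.*

**Proof.** Proposition 2.2 gives $E=\operatorname{CF}(\operatorname{cl}\operatorname{dom}f,D)$. Given $x\in E$, choose $x_j\in\operatorname{dom}f$ with $x_j\to x$. Then

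$$
x\wedge x_j\in[0,x]\cap[0,x_j]\subset E\cap\operatorname{dom}f
\qquad\text{and}\qquad x\wedge x_j\to x .
$$

Thus $E\cap\operatorname{dom}f$ is dense in $E$, and Theorem 3.1 applies. □

## 4. Examples in $L_p$

Let $(S,\nu)$ be a $\sigma$-finite measure space and let $X=L_p(S,\nu)$, where $1\le p<\infty$ and $1/p+1/q=1$. We do not assume that $X$ is separable. Take $(Ax)_i=\int_Sa_ix\,d\nu$ with $a_i\in L_q(S,\nu)$, and suppose that (P) is consistent.

Each closed ideal of $X$ consists of the functions vanishing almost everywhere on some measurable set [11, p. 157]. Let $S_0$ be the set corresponding to $\operatorname{cl}I(D)$. Up to null sets, it is the largest set on which every feasible function vanishes. Indeed, if they all vanish on $S_1$, then so does every element of $\operatorname{cl}I(D)$. This includes the characteristic function of each subset of $S\setminus S_0$ of finite measure, so $\nu(S_1\setminus S_0)=0$. The face in Theorem 3.3 is

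$$
E=\{x\in X_+\mid x=0\text{ a.e. on }S_0\}. \tag{4.1}
$$

**Example** (constrained approximation). Let $p>1$, and let $f(x)=\|x\|_p^p/p$ on $X_+$, with $f=+\infty$ elsewhere. By Theorem 3.3, an optimal $x_0$ minimizes $\int_S(x^p/p-wx)\,d\nu$ over (4.1), where $w=-\sum_i\lambda_ia_i$ for some $\lambda\in K^\circ$. The unique minimizer of $u^p/p-w(s)u$ over $u\ge0$ is $w(s)_+^{q-1}$, and $w_+^{q-1}\in L_p$. Hence, almost everywhere,

$$
x_0(s)=\begin{cases}w(s)_+^{\,q-1} & \text{if }s\notin S_0,\\ 0 & \text{if }s\in S_0.\end{cases}
$$

For $K=\{0\}$ this is the formula of Micchelli, Smith, Swetits and Ward [9].

**Example** (entropy estimation). Let $\nu$ be finite and $p=1$. Let $\phi:\mathbb R\to(-\infty,+\infty]$ be closed and convex with domain $[0,\infty)$, and put $f(x)=\int_S\phi(x(s))\,d\nu$. This is well defined because $\phi$ has an affine minorant. The domain of $f$ lies in $X_+$ and contains every bounded nonnegative measurable function, so it contains $0$ and is dense in $X_+$. It is saturated because $\phi(z)\le\max\{\phi(x),\phi(y)\}$ whenever $x\le z\le y$. Theorem 3.3 therefore gives the multiplier rule on (4.1), although $\operatorname{dom}f$ need not be closed.

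**Example** (empty quasi relative interior). Finally, let $X=\ell_2(\Gamma)$ with $\Gamma$ uncountable. Take $f(x)=\|x\|_2^2/2$ on $X_+$, with $f=+\infty$ elsewhere, and impose the single constraint $x(\gamma_0)=0$. A point belongs to the quasi relative interior of $D$ when the normal cone to $D$ there is a subspace. Every feasible $x$ has countable support, so it vanishes at some $\gamma\ne\gamma_0$. Writing $e_\gamma$ for the corresponding unit vector, we see that $-e_\gamma$ is normal to $D$ at $x$ and $e_\gamma$ is not. Thus condition (i) of Section 1 fails, while Theorems 3.1 and 3.3 apply.
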